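# Batching Any Sequential Active Learner for Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much a pool-based active learner loses by requesting noisy labels in batches. For generalized linear models, we show that the loss is essentially additive for *every* learner. A polynomial-time black-box procedure turns any fully sequential learner with $N$ labels into a learner with batch size $B$ and nearly the same output distribution. It is billed $(1+\epsilon)N+B\cdot\mathrm{poly}(d,\log N,1/\epsilon)$ labels in expectation. The pool is arbitrary, the noise is persistent, and the norm of the comparator enters only through logarithms. For the logistic model with a comparator of constant norm, a second construction lowers the additive term to $\tilde O(Bd)$. Together with a lower bound, this shows that $N/d$ is, up to logarithmic factors, the largest batch size that is always free.

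## 1 Introduction

An active learner saves labels by letting each answer guide its next question. Labelers, however, are usually engaged in batches. The theory of batch active learning asks how much of the saving survives this restriction.

Gentile, Wang and Zhang (2022) gave an answer for noisy pools. They designed a stage-wise algorithm that attains minimax rates under a low-noise condition, and for which a batch size $B$ adds only a logarithmic multiple of $B$ to the label complexity. That is a statement about one algorithm and one worst-case rate. On a particular pool, some sequential learner may do far better. As those authors observe, the available comparisons with an optimal sequential policy either exclude label noise or leave computation aside.

We make this comparison in their parametric models. The natural approach is to guess the next labels, run the sequential learner on the guesses, and request the points it selects. Noise appears to rule this out. Active learners query near the decision boundary, where a guess fails half of the time *even if the model is known*, and one wrong guess may change all later queries. Persistent noise also prevents us from averaging repeated queries.

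We therefore change the labels that the sequential learner receives. It is given pseudo-labels that have almost the same joint distribution as real labels, while depending only weakly on each real label. Long runs of these pseudo-labels can be drafted in advance and verified with a single batch.

### 1.1 Content and contributions

1. We give a polynomial-time reduction from sequential to batch active learning (Theorem 4.1). It multiplies the number of labels by $1+\epsilon$ and adds $\tilde O(Bd^2)$ in the logistic model, or $\tilde O(Bd^3)$ in the linear and probit models. It needs only the ability to run the sequential learner.
2. Consequently, on every pool and for every performance criterion, batch learners match the best sequential learner up to these terms (Corollary 4.2). To our knowledge, no earlier result gives a leading factor $1+\epsilon$ against arbitrary sequential learners under persistent noise.
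3. In the logistic model with constant comparator norm, we improve the additive term to $\tilde O(Bd)$, without computational efficiency (Theorem 5.1). We also show that batches much larger than $N/d$ can force an unbounded multiplicative overhead (Theorem 5.2).

## 2 Preliminaries and Notation

The pool $\mathcal P$ consists of $T$ points in the unit ball of $\mathbb R^d$. Repeated vectors count as different points. The unknown comparator $w^*$ lies in the ball $W$ of known radius $R\ge1$. The labels $y_x\in\{0,1\}$ are independent, are drawn only once, and satisfy
$$\mathbb P(y_x=1)=\phi(\langle w^*,x\rangle).$$

Let $\sigma(u)=1/(1+e^{-u})$. The known link $\phi:[-R,R]\to[0,1]$ is strictly increasing and 1-Lipschitz, and both $\phi$ and $1-\phi$ are log-concave. Wherever it is finite, the logit $g=\sigma^{-1}\circ\phi$ is twice continuously differentiable, with
$$g'>0,\qquad |g''|\le M(g')^2. \tag{1}$$
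The logistic link has $M=0$. The linear link $\phi(u)=(1+u)/2$, with $R=1$, has $M=1$. For the probit link we may take $M=2$, since $g'(u)=m(u)+m(-u)$, where the Gaussian hazard rate $m$ satisfies $0<m'<1$ and $m(0)^2>1/2$.

A *sequential learner* $\mathcal A$ with budget $N\ge2$ queries $N$ distinct points. Its query $x_t$ is an arbitrary function of the pool, a random seed, and the earlier answers $b_{<t}$. Its *transcript* consists of the seed and $b_1,\dots,b_N$, and determines its output. We may run $\mathcal A$ on answer strings of our choice.

A *batch learner* requests at most $B$ labels per round and is billed $B$ for every round. Its total bill is $N_B$.

As in differential privacy (Dwork and Roth, 2014), two laws $P,Q$ are *$(\epsilon,\delta)$-close* if every event $E$ satisfies
$$P(E)\le e^\epsilon Q(E)+\delta\qquad\text{and}\qquad Q(E)\le e^\epsilon P(E)+\delta .$$
A batch learner *$(\epsilon,\delta)$-simulates* $\mathcal A$ if, for every $w^*\in W$, it outputs a transcript whose law is $(\epsilon,\delta)$-close to the law of the transcript of $\mathcal A$. The answers in the simulated transcript need not equal the realized labels.

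The squared Hellinger distance between Bernoulli laws is written
$$h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$
The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. The notation $\tilde O$ hides logarithms and powers of $1/\epsilon$. For running times, we assume access to $\phi$ and $\phi'$, and ignore finite precision in arithmetic, Gaussian sampling and convex programming.

## 3 Related work

The closest work is that of Gentile et al. (2022), whose models and billing convention we adopt. Amin et al. (2020) obtain an additive overhead for certain families of stream-based learners by freezing their state during a batch. Both papers use the structure of the learner being analyzed.

Chen and Krause (2013) and Esfandiari et al. (2021) study batch policies for adaptive submodular objectives. The latter obtain a $(1-1/e-\epsilon)$-approximation to the best sequential policy in polylogarithmically many rounds. Classification risk under noise does not generally have this structure. Azimi et al. (2012) propose choosing a batch that resembles simulated runs of a sequential policy, but do not reproduce the policy's output law. The black-box reduction of Joulani et al. (2013) for delayed stochastic bandits buffers repeated pulls of each arm, which persistent noise excludes. Zhou et al. (2025) give a sequential algorithm for logistic regression that is polynomially competitive with the optimum.

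Several of our tools come from other areas. Drafting and verifying is the idea of speculative decoding (Leviathan et al., 2023), of which Anari et al. (2025) give a sequence-level version. Our Algorithm 2 adapts the block rejection sampling of Barak et al. (2010). These methods need a draft that is close to the target, and our main task is to create one. Resampling given a sufficient statistic underlies co-sufficient sampling (Barber and Janson, 2022, who also add Gaussian noise) and sample amplification (Axelrod et al., 2024). Our resampling step also resembles the exchange move of Murray et al. (2006).

We further use mixture forecasting (see Foster et al., 2018), standard likelihood inequalities (see Zhang, 2006), eluder-style counting (Russo and Van Roy, 2013), and submodularity of the entropy of sums (Madiman, 2008). The lower bound is a noisy form of pointer chasing (Nisan and Wigderson, 1993).

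## 4 The generalized linear case

The reduction has two layers. Algorithm 1 is a sequential process that feeds pseudo-labels $b_t$ to $\mathcal A$. Algorithm 2 samples this process exactly, using batches.

Given $\epsilon,\delta\in(0,1)$ and a sufficiently small absolute constant $c_0>0$, set
$$\gamma=\frac{\delta}{20N},\quad \ell=\log\frac1\gamma,\quad V=4d\log\frac{RN}{\gamma},\quad \eta=\frac{c_0\epsilon^2}{V\ell},\quad \omega=\min\Big\{1,\frac{\sqrt\eta}{M}\Big\},$$
with $\omega=1$ if $M=0$.

Let $\mathrm{Lik}_t(w)$ be the likelihood of $(x_s,b_s)_{s<t}$. Define
$$W_t=\Big\{w\in W:\mathrm{Lik}_t(w)\ge e^{-V}\max_{W}\mathrm{Lik}_t\Big\},\qquad J_t=\{\langle w,x_t\rangle:w\in W_t\}.$$
The likelihood is log-concave, so $W_t$ is convex and the interval $J_t$ is found by convex programming. Step $t$ is *narrow* if $g(J_t)$ has length at most $\omega$ and lies in $[-1-\log N,\,1+\log N]$. Otherwise it is *wide*.

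Let $\bar q_t$ be the mean of $\phi(\langle w,x_t\rangle)$ under the density on $W$ proportional to $\mathrm{Lik}_t$. The *forecast* $q_t\in(0,1)$ is a Monte Carlo estimate satisfying $|q_t-\bar q_t|\le1/N$ except with probability $\gamma/N$. It takes polynomial time to compute, by sampling from a log-concave density (Lovász and Vempala, 2006).

> **Algorithm 1: Label exchange.**
>
> Initialize $\Lambda_0=(\eta/R^2)I$ and $Z_0\sim\mathcal N(0,\Lambda_0)$. For $t=1,\dots,N$, obtain $x_t$ from $\mathcal A$ and proceed as follows.
>
> If the step is wide, set $b_t=\tilde p_t=y_{x_t}$, $\Lambda_t=\Lambda_{t-1}$ and $Z_t=Z_{t-1}$.
>
> If the step is narrow:
>
> 1. Choose $\hat u_t\in J_t$ with $\phi(\hat u_t)$ closest to $q_t$. Set $\hat\theta_t=g(\hat u_t)$, $z_t=g'(\hat u_t)x_t$, $m_t=g'(\hat u_t)\hat u_t$ and $a_t=\eta\,\sigma'(\hat\theta_t)$.
> 2. Set $\Lambda_t=\Lambda_{t-1}+a_tz_tz_t^\top$, and draw $\xi_t\sim\mathcal N(a_tm_t,a_t)$.
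> 3. Deposit the real label: $U_t=Z_{t-1}+(\xi_t+y_{x_t})z_t$.
> 4. Draw $b_t\in\{0,1\}$ with mean $\tilde p_t=\sigma\big(\hat\theta_t-m_t+z_t^\top\Lambda_t^{-1}(U_t-z_t/2)\big)$.
> 5. Withdraw the pseudo-label: $Z_t=U_t-b_tz_t$.
>
> Give $b_t$ to $\mathcal A$.

We call $Z_t$ the *reservoir*. It absorbs the difference between real labels and pseudo-labels, and releases that difference gradually through later steps.

Algorithm 2 applies to any process of the following form. Each binary string $s$ of length less than $N$ has a set $X(s)\subseteq\mathcal P$, a forecast $q(s)\in(0,1)$, and a target probability $\tilde p(s)\in[0,1]$ for the next bit. Computing $X(s)$ and $q(s)$ requires no labels. Computing $\tilde p(s)$ requires only the labels in $X(s')$ for prefixes $s'$ of $s$, including $s$ itself.

Algorithm 1 has this form, with $X(b_{<t})=\{x_t\}$, once we fix the seeds of $\mathcal A$ and of the forecasts, the vector $Z_0$, and the standard normal variables that generate the $\xi_t$.

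Given $\kappa\in(0,1]$, call $s$ *calm* if both $\tilde p(s)/q(s)$ and $(1-\tilde p(s))/(1-q(s))$ lie in $[e^{-\kappa},e^\kappa]$. Let $r(s)=q(s)$ if $s$ is calm, and $r(s)=\tilde p(s)$ otherwise. A subscript $t$ denotes evaluation at $b_{<t}$.

> **Algorithm 2: Speculative batching.**
>
> Start from the empty string. Repeat the following *trial* until $N$ bits have been accepted.
>
> 1. Draw independent uniform $u_t\in[0,1]$ for the remaining steps. Extend the accepted string to a *draft* by the rule $b'_t=\mathbf 1\{u_t\le q(b'_{<t})\}$.
> 2. List the points of the sets $X(\cdot)$ along the draft. Request their unknown labels in order, $B$ at a time, as step 3 needs them.
> 3. Set $\Pi=1$. Successively set $b_t=\mathbf 1\{u_t\le r_t\}$, and multiply $\Pi$ by $\tilde p_t/r_t$ if $b_t=1$, or by $(1-\tilde p_t)/(1-r_t)$ if $b_t=0$. Stop after the first step with $b_t\ne b'_t$, or $|\log\Pi|\ge\kappa$, or $t=N$.
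> 4. Accept all the new bits with probability $e^{-2\kappa}\Pi$. Otherwise discard them.

### 4.1 Analysis

The next theorem is our main result. Full proofs are in the appendices.

**Theorem 4.1.** *For every pool, every sequential learner $\mathcal A$ with budget $N$, and every $B\ge1$, Algorithm 2 applied to Algorithm 1 with $\kappa=\epsilon/8$ is an $(\epsilon,\delta)$-simulation of $\mathcal A$. For every $w^*\in W$,*
$$\mathbb E[N_B]\le(1+\epsilon)N+B\,\Gamma,\qquad \Gamma=\frac{C\,(V^2+M^2V^3)\log(N/\delta)}{\epsilon^4},$$
*where $V=O(d\log(RN/\delta))$. In expectation, the procedure computes $O(N^2)$ queries of $\mathcal A$, intervals $J_t$ and forecasts $q_t$.*

*Proof sketch.* Consider the logistic link. Suppose that, just before a deposit, the reservoir has law $\mathcal N(\Lambda_tw^*,\Lambda_t)$. Then $U_t$ is sufficient for $w^*$, and $\tilde p_t$ is the conditional mean of $y_{x_t}$ given $U_t$. Thus $b_t$ has exactly the law of a real label, and the new reservoir is Gaussian and independent of it.

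Maintaining this Gaussian law would require knowing $w^*$. However, the reservoir carries only an $\eta$ fraction of the Fisher information. Using forecasts in place of $w^*$ therefore costs a total divergence of order $\eta V$, which is small.

Algorithm 2 needs about $N/B+\sum_th^2(\tilde p_t,q_t)/\epsilon^2$ rounds. Forecast errors contribute $O(V)$ to this sum. Beyond that, a narrow step contributes about $a_t\|z_t\|^2_{\Lambda_t^{-1}}/\eta$. This is a weighted form of the squared diversity measure of Gentile et al. (2022), and it sums to $O(V/\eta)$. Wide steps contribute $O(V^2/\omega^2)$. For other links, the choice of $\omega$ makes the error from linearizing $g$ negligible. ∎

### 4.2 Competing with the best sequential learner

A *criterion* specifies which outputs are acceptable for each pool and each $w^*$. A bound on the excess risk is one example.

**Corollary 4.2.** *If a sequential learner meets a criterion with probability at least $1-\delta$ using $N$ labels, then its batch simulation meets it with probability at least $1-4\delta$, and $\mathbb E[N_B]\le(1+\epsilon)N+B\Gamma$.*

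This follows by applying Theorem 4.1 to the failure event. For a random pool, apply it conditionally on the pool. We add three remarks.

1. Any $B\le\epsilon N/\Gamma$ gives an expected bill of at most $(1+2\epsilon)N$. Taking $B$ of this order, the expected number of rounds is $\tilde O(d^2)$ for the logistic link and $\tilde O(d^3)$ for the linear and probit links.
2. The overhead is polylogarithmic in $R$. It therefore covers nearly separable logistic problems, where sequential selection can yield exponential savings.
3. Gentile et al. (2022) distinguish labeling rounds from re-training rounds. Our reduction saves labeling rounds only, since it still runs $\mathcal A$ step by step. For their minimax objective, their dedicated algorithm has a smaller additive term.

## 5 The logistic case

The Gaussian reservoir must be weak because it is manufactured from forecasts. Building it from spare real labels saves a factor of $d$. In this section $\phi=\sigma$, and we think of $R$ as a constant, as Gentile et al. (2022) do.

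**Theorem 5.1.** *For every pool, sequential learner $\mathcal A$ with budget $N$, batch size $B$, and $\epsilon,\delta\in(0,1)$, there is a batch learner that $(0,\delta)$-simulates $\mathcal A$ and satisfies, for every $w^*\in W$,*
$$\mathbb E[N_B]\le(1+\epsilon)N+\frac{C\,e^R}{\epsilon^3}\,B\,d\log\frac{RTd}{\delta}.$$

Persistent noise is the difficulty here, because $\mathcal A$ may later request a point that we were keeping as a spare. We insert a point into the reservoir at the moment when its probability of ever being requested reaches $1-\epsilon/10$. Few labels are then wasted. At the same time, an $\epsilon/10$ fraction of the entropy so inserted stays forever, in expectation. The reservoir can hold only $\tilde O(d)$ bits, so the total inserted entropy is small.

The resulting range of batch sizes is optimal up to logarithms.

**Theorem 5.2.** *Let $R=1$, $d\ge C$, $N\ge Cd^2\log d$ and $N/d\le B\le N$. There are a pool of at most $2Nd$ points and a sequential learner with budget $N$ such that every $(1,1/10)$-simulation of this learner satisfies, for some $w^*$,*
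$$\mathbb E[N_B]\ge\frac{c\sqrt{NBd}}{\log d}.$$

For fixed $R$ and $\delta\le1/10$, every learner can thus be batched with $(1+o(1))N$ labels when $B=o(N/(d\log(Td)))$. In the range of Theorem 5.2, some learners admit no constant-factor simulation once $B\gg N\log^2(d)/d$.

## 6 Conclusions and open questions

In a realizable generalized linear model, any sequential learner can be run with nearly the same number of labels in a number of rounds polynomial in $d$ and $\log N$. One can therefore design the selection rule sequentially and impose the batch constraint afterwards.

We do not know whether the additive term $\tilde O(Bd)$ can be achieved in polynomial time, or without the factor $e^R$. Our pseudo-labels also rely on realizability, and it is open how much misspecification they tolerate.

## A Proofs for Section 4

We first analyze Algorithm 2, with all pool labels held fixed.

**Lemma A.1.** *Let $P$ be the law on $\{0,1\}^N$ with conditional probabilities $\tilde p$. Put $n=\sum_t|X(b_{<t})|$ and $K=\mathbb E_P\sum_th^2(\tilde p_t,q_t)$. Algorithm 2 outputs an exact sample of $P$, and its expected number of rounds is at most*
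$$e^{4\kappa}\Big(\frac{\mathbb E_P[n]}B+1+\frac{24K}{\kappa^2}\Big).$$

*Proof.* Extend $P$ by drawing $u_t$, after $b_t$, uniformly from $\{u:\mathbf 1\{u\le r_t\}=b_t\}$. Cut this process into blocks using the stopping rule of a trial.

Given the preceding blocks, let $Q$ be the law of one trial, up to its stopping time. The next block under $P$ has density $\Pi$ with respect to $Q$. Each step changes $\log\Pi$ by at most $\kappa$, so $|\log\Pi|\le2\kappa$. A trial is therefore accepted with probability $e^{-2\kappa}$, and an accepted trial has the law of the next block under $P$. This proves exactness.

A trial agrees with its draft before its last bit. If its steps need $n'$ points, it uses at most $n'/B+1$ rounds. By Wald's identity, producing one block takes at most
$$e^{2\kappa}\,\mathbb E_Q[n'/B+1]\le e^{4\kappa}\,\mathbb E_P[n'/B+1]$$
rounds in expectation. It remains to count blocks under $P$.

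A disagreement with the draft occurs only at a non-calm step, where it has probability $|\tilde p_t-q_t|$. If $a/b\notin[e^{-\kappa},e^\kappa]$, then $|a-b|\le\coth(\kappa/4)(\sqrt a-\sqrt b)^2$. So this probability is at most $5h^2(\tilde p_t,q_t)/\kappa$.

At a calm step, $\mathrm{KL}\le\chi^2\le(1+e^{1/2})^2h^2\le8h^2$. The function $z+e^{-z}-1$ is nonnegative, and is at least $\kappa^2/3$ when $|z|\ge\kappa$. Since $\mathbb E_P[1/\Pi]=1$, each block satisfies
$$\frac{\kappa^2}3P(|\log\Pi|\ge\kappa)\le\mathbb E_P\log\Pi\le8\,\mathbb E_P\sum_{\text{calm }t\text{ in the block}}h^2(\tilde p_t,q_t).$$
Only one block ends at $t=N$. The expected number of blocks is thus at most $1+24K/\kappa^2$. ∎

We turn to Algorithm 1. Write
$$p_t(w)=\phi(\langle w,x_t\rangle),\quad p_t=p_t(w^*),\quad \theta_t=g(\langle w^*,x_t\rangle),\quad \nu_t=p_t(1-p_t).$$
The *history* before step $t$ consists of $b_{<t}$ and the seeds of $\mathcal A$ and of the forecasts. It excludes the Gaussian variables. Call step $t$ *good* if both of the following hold:

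- **(G1)** For every $t'\le t$, we have $w^*\in W_{t'}$, and $\sum_{s<t'}h^2(p_s(w),p_s)\le4V$ for all $w\in W_{t'}$.
- **(G2)** $\sum_{s\le t}h^2(p_s,q_s)\le3V$.

For fixed $w^*$, the history before a step determines whether it is good.

**Lemma A.2.** *When $\mathcal A$ runs on real labels, all steps are good with probability at least $1-4\gamma$.*

*Proof.* Let $P_{w,s}(b)$ be the probability of answer $b$ at step $s$ under $w$. Take an $N^{-2}$-net of $W$ with at most $(3RN^2)^d$ points. For a net point $w'$, put
$$Y_s=\big((P_{w',s}(b_s)+N^{-2})/P_{w^*,s}(b_s)\big)^{1/2}.$$
Its conditional mean is at most $1-h^2(p_s(w'),p_s)/2+2/N$. Hence the products of the factors $Y_s\exp(h^2(p_s(w'),p_s)/2-2/N)$ form a supermartingale.

Apply Ville's inequality and a union bound over the net. If $\|w-w'\|\le N^{-2}$, then
$$P_{w,s}\le P_{w',s}+N^{-2},\qquad h^2(p_s(w'),p_s)\ge\tfrac12h^2(p_s(w),p_s)-2N^{-2}.$$
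With probability at least $1-\gamma$, all $t$ and $w$ therefore satisfy
$$\log\frac{\mathrm{Lik}_t(w)}{\mathrm{Lik}_t(w^*)}+\frac12\sum_{s<t}h^2(p_s(w),p_s)\le2d\log(3RN^2)+2\ell+5\le V.$$
This implies (G1).

Let $\overline{\mathrm{Lik}}$ be the average of $\mathrm{Lik}_{N+1}$ over $W$. It equals the probability that the forecasts $\bar q_t$ assign to the answer string. The same supermartingale argument gives, with probability at least $1-\gamma$,
$$\sum_th^2(p_t,\bar q_t)\le2\ell+\log\big(\mathrm{Lik}_{N+1}(w^*)/\overline{\mathrm{Lik}}\big).$$
With probability at least $1-\gamma$, every observed answer has probability at least $\gamma/N$ under $w^*$. Then every $w$ within $\gamma/(2N^2)$ of $w^*$ has at least half the likelihood of $w^*$. By convexity, these points occupy at least a $(\gamma/(4RN^2))^d$ fraction of $W$. So the last display is at most $V$.

Finally, all Monte Carlo estimates are accurate with probability at least $1-\gamma$. In that case $\sum_th^2(p_t,q_t)\le2V+4\le3V$. ∎

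**Lemma A.3.** *Along every history, $\sum_{t\text{ good and wide}}\nu_t\lesssim V^2/\omega^2$.*

*Proof.* Assume $\omega\ge1/N$, since otherwise the claim is trivial. Steps with $\nu_t<1/N$ contribute at most 1, and we discard them. For the others, $|\theta_t|\le\log N$. Also $z_t^*=g'(\langle w^*,x_t\rangle)x_t$ has norm at most $N$, because $g'=\phi'/(\phi(1-\phi))$.

Mark each remaining step $s$ independently with probability $\pi_s=\nu_s\omega^2/(64\cdot56V)$. Let
$$A_t=\frac{\omega^2}{72R^2}I+\sum_{s<t,\ s\text{ marked}}z_s^*z_s^{*\top}.$$

Fix a remaining good wide step $t$. The set $W_t$ is convex and contains $w^*$. So it contains a point $w$, chosen independently of the marks, for which $\Delta_s=g(\langle w,x_s\rangle)-\theta_s$ satisfies $|\Delta_t|=\omega/2$. By (G1) and Lemma C.1,
$$\sum_{s<t}\nu_s\min\{1,\Delta_s^2\}\le56V.$$
By Markov's inequality, with probability at least $1/2$ the marked steps before $t$ satisfy $\sum\min\{1,\Delta_s^2\}\le\omega^2/32$. On this event no term is truncated.

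Put $v=w-w^*$. Since $M\omega\le1/2$, Lemma C.2 then gives
$$v^\top A_tv\le\frac{\omega^2}{18}+\frac{e^{1/2}\omega^2}{32}\le\frac{\omega^2}9,\qquad \langle v,z_t^*\rangle^2\ge\frac{e^{-1/2}\omega^2}4\ge\frac{\omega^2}9.$$
Thus $\|z_t^*\|_{A_t^{-1}}\ge1$. With probability at least $\pi_t/2$, step $t$ is therefore marked and at least doubles the determinant.

The number of doublings is at most $d\log_2(1+72R^2N^3/\omega^2)\lesssim V$. Taking expectations shows that the $\pi_t$ of good wide steps sum to $O(V)$, as required. ∎

At a narrow step, define the linearized logit
$$\theta_t^\circ=\hat\theta_t-m_t+\langle w^*,z_t\rangle.$$
The *ideal process* is Algorithm 1 with three changes:

- $Z_0$ has mean $\Lambda_0w^*$.
- $\xi_t$ has mean $a_t\langle w^*,z_t\rangle$.
- At narrow steps, $y_{x_t}$ is a fresh label with mean $\sigma(\theta_t^\circ)$.

**Lemma A.4.** *In the ideal process, $Z_t\sim\mathcal N(\Lambda_tw^*,\Lambda_t)$ given the history after step $t$. Given the history before step $t$, the mean of $b_t$ is $p_t$ at a wide step and $\sigma(\theta^\circ_t)$ at a narrow step. In the latter case, under the same conditioning,*
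$$\mathbb E\,h^2(\tilde p_t,\sigma(\theta_t^\circ))\le\tfrac12\sigma'(\theta_t^\circ)\|z_t\|^2_{\Lambda_t^{-1}}.$$

*Proof.* We use induction on $t$. Wide steps are immediate. At a narrow step, $Z'=Z_{t-1}+\xi_tz_t$ has law $\mathcal N(\Lambda_tw^*,\Lambda_t)$ and is independent of $y=y_{x_t}$. The joint density of $U=Z'+yz_t$ and $y$ is proportional to
$$\exp\langle w^*,U\rangle\cdot\exp\Big(y(\hat\theta_t-m_t)-\tfrac12\|U-yz_t\|^2_{\Lambda_t^{-1}}\Big).$$
Hence $\mathbb P(y=1\mid U)=\tilde p_t$, and $(U,b_t)$ has the same law as $(U,y)$. It follows that $(Z_t,b_t)$ has the same law as the independent pair $(Z',y)$. This proves the first two claims.

Since $h^2\le\mathrm{KL}$, the expectation in the last claim is at most the mutual information $I(y;U)$. This is at most the average divergence of the law of $U$ given $y$ from $\mathcal N(\mathbb EU,\Lambda_t)$, which equals $\frac12\mathrm{Var}(y)\|z_t\|^2_{\Lambda_t^{-1}}$. ∎

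**Lemma A.5.** *Stop each process just before its first step that is not good. Then the following pairs are $(\epsilon/2,\gamma)$-close:*

*(a) the laws of the seeds, $Z_0$ and $(\xi_t,y_{x_t},b_t)_t$ under Algorithm 1 and under the ideal process;*

*(b) the laws of the history under the ideal process and under $\mathcal A$ run on real labels.*

*Proof.* At a good narrow step, $|\theta_t-\hat\theta_t|\le\omega\le1$, and $\sigma(\hat\theta_t)$ lies between $p_t$ and $q_t$. Put $E_t=\sigma'(\hat\theta_t)(\theta_t-\hat\theta_t)^2$. By Lemma C.1 and (G2), the $E_t$ of these steps sum to at most $42V$. By Lemma C.2 and $M\omega\le\sqrt\eta\le1/2$,
$$|\theta_t^\circ-\hat\theta_t|\le2|\theta_t-\hat\theta_t|,\qquad|\theta_t^\circ-\theta_t|\le2\sqrt\eta\,|\theta_t-\hat\theta_t|.\tag{2}$$
We apply Lemma C.3 with $\lambda=4\ell/\epsilon$.

For two Gaussians with equal covariance, its moment condition holds with $e_i$ equal to the squared Mahalanobis distance between the means. This is at most $\eta$ for $Z_0$. For $\xi_t$ it equals $a_t(\theta^\circ_t-\hat\theta_t)^2\le4\eta E_t$.

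For Bernoulli laws with logits $\theta$ and $\theta-\Delta$, the relevant log moment is
$$\Psi(\theta+\lambda\Delta)-\Psi(\theta)+\lambda\big(\Psi(\theta-\Delta)-\Psi(\theta)\big),\qquad\Psi(u)=\log(1+e^u).$$
If $\lambda|\Delta|\le1$, Taylor's theorem bounds this by $\lambda^2\Delta^2\sup_{|u-\theta|\le1}\sigma'(u)$. For the logits $\theta_t$ and $\theta^\circ_t$, in either order, (2) gives $\lambda|\Delta|\le8\sqrt{c_0\ell/V}\le1$. Moreover, all points in the supremum lie within 3 of $\hat\theta_t$. So we may take $e_i=4e^3\eta E_t$.

These are the only conditional laws that differ in (a). By Lemma A.4, only Bernoulli terms occur in (b). In both cases $\sum_ie_i\lesssim\eta V$, so the sum is at most $\epsilon^2/(16\ell)$ when $c_0$ is small enough. ∎

**Proof of Theorem 4.1.** Apply Lemma A.1 conditionally on the pool labels and the randomness fixed in advance. It shows that the output has the law of Algorithm 1.

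By Lemma A.5, the stopped histories of Algorithm 1 and of $\mathcal A$ are $(\epsilon,3\gamma)$-close. By Lemma A.2, early stopping has probability at most $4\gamma$ for $\mathcal A$, and hence at most $4e\gamma+3\gamma\le14\gamma$ for Algorithm 1. The full transcripts are therefore $(\epsilon,17\gamma)$-close, and $17\gamma\le\delta$.

To bound the cost, let $F=\sum_{t\text{ good}}h^2(\tilde p_t,q_t)$. We first work in the ideal process.

At a wide step, the conditional mean of $h^2(y_{x_t},p_t)$ is at most $4\nu_t$. By (G2) and Lemma A.3, wide steps contribute $O(V^2/\omega^2)$ to $\mathbb EF$.

At a narrow step,
$$h^2(\tilde p_t,q_t)\le3h^2(\tilde p_t,\sigma(\theta^\circ_t))+3h^2(\sigma(\theta^\circ_t),p_t)+3h^2(p_t,q_t).$$
The last terms sum to $O(V)$ by (G2). Each middle term is $O(\eta E_t)$, by (2) and $h^2\le\mathrm{KL}$. By Lemma A.4 and (2), the conditional means of the first terms sum to at most a constant times
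$$\frac1\eta\sum_{t\text{ narrow}}a_t\|z_t\|^2_{\Lambda_t^{-1}}\le\frac1\eta\log\frac{\det\Lambda_N}{\det\Lambda_0}\le\frac d\eta\log(1+11R^2N^2)\le\frac V\eta .$$
Here we used $a_t\|z_t\|^2_{\Lambda_t^{-1}}=1-\det\Lambda_{t-1}/\det\Lambda_t$, and $a_t\|z_t\|^2\le\eta/\sigma'(\hat\theta_t)\le11\eta N$ at narrow steps.

Thus $\mathbb E_{\rm ideal}F\lesssim V/\eta+V^2/\omega^2$. Since $\sum_th^2(\tilde p_t,q_t)\le2N$, Lemma A.5(a) gives, under Algorithm 1,
$$\mathbb E\sum_th^2(\tilde p_t,q_t)\le e^{\epsilon/2}\,\mathbb E_{\rm ideal}F+2N(\gamma+14\gamma)\lesssim\frac{(V^2+M^2V^3)\ell}{\epsilon^2}.$$
Insert this in Lemma A.1, with $n=N$ and $e^{4\kappa}\le1+\epsilon$, to obtain the bound on $\mathbb E[N_B]$.

Finally, there are at most $N$ blocks. Each takes $e^{2\kappa}$ trials in expectation, and each trial drafts at most $N$ steps. ∎

## B Proofs for Section 5

**Proof of Theorem 5.1.** Condition on the seed of $\mathcal A$, so that $\mathcal A$ is a decision tree. Put $\kappa=\epsilon/10$.

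*Rounding.* Round every coordinate of every pool point toward zero, to a multiple of $\rho=\delta/(RT^2\sqrt d)$. Keep the same decision tree. The law of the whole label vector changes by at most $\delta/(4T)$ in total variation. Every batch learner may be assumed to use at most $T$ rounds. It therefore suffices to simulate $\mathcal A$ exactly in the rounded model: returning to the original model costs at most $\delta$ in total variation and one round in expectation. Subset sums of the rounded pool take at most $e^{H_0}$ values, where $H_0=d\log(2T/\rho+1)$.

*Reduction to a prior.* There are finitely many deterministic batch learners with at most $T$ rounds and output in $\{0,1\}^N$. The exact simulations form a compact convex set of mixtures of them. The expected cost is bilinear in the mixture and in a prior on $w^*$. By the minimax theorem (Sion, 1958), it suffices to construct, for each finitely supported prior, a simulation that is exact for all $w^*$ and has the claimed cost on average over that prior.

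Fix such a prior, and let $S$ be the set of points that $\mathcal A$ queries. For $\mathcal A$ run on real labels, define
$$q_t=\mathbb P(b_t=1\mid b_{<t}),\qquad\pi_s(x)=\mathbb P(x\in S\mid\text{the answers begin with }s).$$

*The reservoir.* Maintain a set $\mathcal C\subseteq\mathcal P$ and a vector $Z$, initially empty and zero. To *insert* $x$, add it to $\mathcal C$ and add $y_xx$ to $Z$. Each point is inserted at most once.

When $\mathcal A$ requests $x_t\in\mathcal C$, consider the vectors $y'\in\{0,1\}^{\mathcal C}$ with $\sum_xy'_xx=Z$. Let $\tilde p_t$ be the fraction of them with $y'_{x_t}=1$. Draw $b_t$ with mean $\tilde p_t$, remove $x_t$ from $\mathcal C$, and subtract $b_tx_t$ from $Z$.

Insertions will depend only on the pseudo-labels and on auxiliary randomness, which together form the *public history*. The following invariant then holds, given $w^*$ and the public history: $Z$ has the law of $\sum_{x\in\mathcal C}y'_xx$ for fresh labels $y'$, and the labels of uninserted points are fresh and independent of $Z$.

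Insertion clearly preserves the invariant. Under the logistic model, $\mathbb P(y')\propto\exp\langle w^*,\sum_xy'_xx\rangle$, so $y'$ is uniform given its sum. Thus $(b_t,Z-b_tx_t)$ has the law of the independent pair $(y'_{x_t},\sum_{x\ne x_t}y'_xx)$. Removal therefore preserves the invariant too, and the pseudo-labels simulate $\mathcal A$ exactly for every $w^*$.

*The insertion rule.* Initially, insert every $x$ with $\pi_\emptyset(x)\ge1-\kappa$. After drawing $b_t$, run a Brownian motion $\beta$ from $q_t$, absorbed at $\{0,1\}$ and conditioned to end at $b_t$. Insert a new point $x$ as soon as
$$\beta\,\pi_{b_{<t}1}(x)+(1-\beta)\,\pi_{b_{<t}0}(x)\tag{3}$$
reaches $1-\kappa$, breaking ties in a fixed order. The next query has $\pi=1$, so it is always inserted in time.

Averaged over $b_t$, the path $\beta$ is an ordinary absorbed Brownian motion. Given the pseudo-labels, it is independent of $w^*$. Hence (3) is the conditional probability of $x\in S$, given the earlier public history and the path so far.

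By continuity, every non-initial insertion occurs when $x\notin S$ has conditional probability exactly $\kappa$. For initial insertions this probability is at most $\kappa$. So the expected number of insertions is at most $N/(1-\kappa)$.

*An entropy potential.* Let $\alpha=2\sigma(-R)$. Let $\chi_x$ be independent bits with mean $\alpha$, and let $\zeta_x$ be independent fair bits. Put
$$Y_{\mathcal C}=\sum_{x\in\mathcal C}\chi_x\zeta_xx,\qquad\Phi(\mathcal C)=H(Y_{\mathcal C}\mid\chi)\in[0,H_0],$$
where $H$ denotes entropy. For $x\notin\mathcal C$,
$$\Phi(\mathcal C\cup\{x\})-\Phi(\mathcal C)=\alpha\,I(\zeta_x;\zeta_xx+Y_{\mathcal C}\mid\chi).\tag{4}$$
This increment is nonnegative. By data processing, it does not increase when $\mathcal C$ grows.

Let $G_x$ be the increase in $\Phi$ when $x$ is inserted. The initial increases sum to at most $H_0$. The increases of inserted points outside $S$ also sum to at most $H_0$. Indeed, these points are never removed, so each $G_x$ is at most the increment of $x$ relative to the earlier such points, and those increments telescope.

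The function $\Phi$ does not depend on $w^*$, so $G_x$ is known at the time of insertion. Consequently,
$$\kappa\,\mathbb E\sum_{x\text{ non-initial}}G_x=\mathbb E\sum_{x\text{ non-initial}}G_x\mathbf 1\{x\notin S\}\le H_0.$$
Since $\Phi$ starts at zero and stays nonnegative, its expected total decrease at removals is at most $2H_0/\kappa$.

*The cost.* Given $w^*$ and the public history, $\tilde p_t$ has mean $p_t$. Therefore
$$\mathbb E\sum_th^2(\tilde p_t,q_t)\le\mathbb E\sum_t\mathrm{KL}(\tilde p_t\|p_t)+\mathbb E\sum_t\mathrm{KL}(p_t\|q_t).$$
The last sum is $I(w^*;b_1,\dots,b_N)$. The transcript laws under $w$ and $w'$ have divergence at most $N\|w-w'\|^2/8$. Comparing with the uniform mixture over an $N^{-1/2}$-net bounds this information by $d\log(3R\sqrt N)+1$.

Under the same conditioning, the mean of $\mathrm{KL}(\tilde p_t\|p_t)$ is $I(y'_{x_t};\sum_{x\in\mathcal C}y'_xx)$. Every label has mean in $[\alpha/2,1-\alpha/2]$. It can thus be generated as $\zeta_x$ when $\chi_x=1$, and as another independent bit when $\chi_x=0$. For all $x\ne x_t$, reveal $\chi_x$ and this other bit. The information is then at most
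$$I(y'_{x_t};\,y'_{x_t}x_t+Y_{\mathcal C\setminus\{x_t\}}\mid\chi).$$
This is a nonnegative concave function of $p_t\in[0,1]$, so it is at most twice its value at $1/2$. By (4), it is at most $2/\alpha$ times the decrease in $\Phi$ at this removal.

Altogether, $\mathbb E\sum_th^2(\tilde p_t,q_t)\lesssim e^RH_0/\kappa$. Fix the auxiliary random bits in advance, and let $X(s)$ be the set inserted just after the answers $s$. The process now has the form required by Algorithm 2. Lemma A.1 and the inequality $e^{4\kappa}/(1-\kappa)\le1+\epsilon$ complete the proof. ∎

**Proof of Theorem 5.2.** Set
$$k=\big\lceil\sqrt{Bd/N}\big\rceil,\quad L=\lfloor d/k\rfloor,\quad n=\lfloor N/L\rfloor,\quad\Delta^2=\frac{13\log(100d)}n,\quad m=\lceil3\log_2d\rceil.$$
The assumptions give $k^2\le4d$, $L\ge6$ and $d\Delta^2\le1$.

Arrange $kL$ coordinates in $L$ layers of size $k$. Give $w^*$ independent uniform values $\pm\Delta$ on them, and zero elsewhere. The pool contains $n$ copies of each corresponding basis vector, and $N$ zero vectors for padding.

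*A hidden path.* Maps $\psi_i:\{\pm1\}^{i-1}\to\{1,\dots,k\}$ define a path through the layers. Its coordinate in layer $i$ is $\psi_i$ applied to the signs met so far. We choose the maps to have the following property.

> (P) Fix any subset of the signs, and draw the others uniformly. For every coordinate $(i,j)$, the probability that the path visits $(i,j)$ after meeting at least $m$ unfixed signs is at most $2/k$.

Independent random maps have this property with positive probability. To see this, fix the partial assignment and $\psi_1,\dots,\psi_{i-1}$. The relevant strings of earlier signs have probability at most $2^{-m}$ each, and total probability at most 1. By Hoeffding's inequality over $\psi_i$, the bound fails with probability at most $\exp(-2\cdot2^m/k^2)\le e^{-d^2/2}$. There are at most $3^dd$ cases to consider.

The learner $\mathcal A$ follows the path, decoding each sign by the majority of its $n$ labels, and pads its queries to $N$. Since $\sigma(\Delta)-1/2\ge\Delta/5$, it decodes all $L$ signs correctly with probability at least $0.99$. A $(1,1/10)$-simulation must do so with probability at least $0.87$.

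*Revealing signs.* By exchangeability, we may assume that the simulation reads the copies of each coordinate in a fixed order. Let $n_0=\lfloor1/(25\Delta^2)\rfloor$. By Pinsker's inequality, the two possible laws of the first $n_0$ labels of a coordinate are at total variation distance $\tau\le1/10$.

We can therefore generate these labels using a coin independent of the sign. With probability $1-\tau$, they come from a law that does not depend on the sign. Otherwise the coordinate *leaks*.

Reveal the signs of leaking coordinates at the start. Reveal any other sign at the end of the round in which its number of requested labels first exceeds $n_0$. At most $25\Delta^2N_B$ signs are revealed in this second way. Given everything seen so far, the unrevealed signs remain independent and uniform.

*Counting.* An output path that meets at least two unrevealed signs is correct with conditional probability at most $1/4$. Hence, with probability at least $0.6$, at least $L-1$ signs of the true path are eventually revealed.

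Leaks reveal at most $L/10$ path signs in expectation. In any round, at most $m$ newly revealed path signs are preceded by fewer than $m$ path signs that were unrevealed when the round began. By (P), the expected number of other newly revealed path signs is at most $2/k$ times the number of signs revealed in that round. Summing over rounds,
$$0.6(L-1)\le\frac L{10}+\Big(\frac mB+\frac{50\Delta^2}k\Big)\mathbb E[N_B].$$
Since $\Delta^2\lesssim L\log(d)/N$, it follows that
$$\mathbb E[N_B]\gtrsim\frac{\min\{LB,\,kN\}}{\log d}\gtrsim\frac{\sqrt{NBd}}{\log d}.$$
This holds on average over $w^*$, and hence for some $w^*$. ∎

## C Ancillary technical results

We use the standard facts that $h$ is a metric, that $h^2(p,q)\le\min\{\mathrm{KL}(p\|q),\,2|p-q|\}$, and that $h(p,q)$ increases as $q$ moves away from $p$. We also use $e^{-|\theta|}/4\le\sigma'(\theta)\le e^{-|\theta|}$ and $\sigma'(\theta')\le e^{|\theta-\theta'|}\sigma'(\theta)$.

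**Lemma C.1.** *For $\theta\in\mathbb R$ and $\theta'\in[-\infty,\infty]$,*
$$h^2(\sigma(\theta),\sigma(\theta'))\ge\tfrac1{14}\sigma'(\theta)\min\{1,(\theta-\theta')^2\}.$$

*Proof.* By monotonicity, assume $|\theta-\theta'|\le1$. The function $a(\theta)=\arcsin\sqrt{\sigma(\theta)}$ has derivative $\sqrt{\sigma'(\theta)}/2$. Thus
$$h^2=4\sin^2\frac{a(\theta)-a(\theta')}2\ge\frac8{\pi^2}\big(a(\theta)-a(\theta')\big)^2\ge\frac{2}{e\pi^2}\,\sigma'(\theta)(\theta-\theta')^2,$$
and $2/(e\pi^2)>1/14$. ∎

**Lemma C.2.** *If $\Delta=g(u')-g(u)$ is finite, then $g'(u)(u'-u)=e^{s}\Delta$ for some $|s|\le M|\Delta|$.*

*Proof.* By (1), $|(\log g')'|\le Mg'$. So $\log g'$ varies by at most $M|\Delta|$ between $u$ and $u'$. Apply the mean value theorem to $g$. ∎

**Lemma C.3.** *Let $P,Q$ be laws of a finite sequence of random variables, and let $X_i$ be the log ratio of their $i$-th conditional densities. Put $\lambda=4\ell/\epsilon$. Suppose there are numbers $e_i\ge0$, determined by the past, such that*
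$$\mathbb E_P[e^{\lambda X_i}\mid\text{past}]\le e^{\lambda^2e_i},\qquad\mathbb E_Q[e^{-\lambda X_i}\mid\text{past}]\le e^{\lambda^2e_i},\qquad\sum_ie_i\le\frac{\epsilon^2}{16\ell}.$$
*Then $P$ and $Q$ are $(\epsilon/2,e^{-\ell})$-close.*

*Proof.* Let $X=\sum_iX_i$. The products of the factors $e^{\lambda X_i-\lambda^2e_i}$ form a supermartingale under $P$, so $\mathbb E_Pe^{\lambda X}\le e^\ell$. Markov's inequality gives $P(X>\epsilon/2)\le e^{-\ell}$. Hence $P(E)\le e^{\epsilon/2}Q(E)+e^{-\ell}$ for every event $E$. The reverse inequality is symmetric. ∎
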